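# Longest Survivors Are Optimal: Sharp Risk Bounds for Survival-Based Reservoirs in Passive-Aggressive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A passive-aggressive learner keeps its model until an example forces an update, so the survival time of a model is a free estimate of its quality. We determine how well models can be selected from this estimate alone. If the learner makes at most $M$ updates on $T$ i.i.d. examples, the risk bound used for its longest survivor since the 1980s has order $(M/T)\log M$. We show that the logarithm is an artifact of the analysis: the expected risk is at most $(1+o(1))M/T$, and the constant 1 is sharp. We then find the minimax risk of all rules that fill a reservoir of $K$ models from survival times. The formula holds up to an absolute constant at every confidence level $1-\delta\ge 1/2$, and is asymptotically exact when $K+\log(1/\delta)=o(M)$. For fixed $K$, $\delta=M^{-a}$ and $M=o(T)$, it equals $(1+a/K+o(1))M/T$. The $K$ longest survivors, weighted by survival, attain it without tuning. Sampling models in proportion to survival can be polynomially worse.

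## 1 Introduction

The current model of an online learner can be much worse than the models that preceded it. Wu, Lu, Raff and Holt [1] address this with WRS-Augmented Training (WAT), which stores $K$ earlier models in a weighted reservoir and favors those that lasted many steps without an update. They try three ways to fill the reservoir: sampling in proportion to survival, sampling in proportion to exponentiated survival, and keeping the top $K$. This raises a natural question. **What is the smallest risk that $K$ models chosen from their survival times can guarantee, and which rule attains it?**

The textbook analysis of $K=1$ suggests that greedy selection is costly. With at most $M$ updates in $T$ steps, some model survives about $T/M$ steps. With probability $1-\delta$, no model of risk above $\varepsilon$ survives much more than $\varepsilon^{-1}\log(M/\delta)$ steps. The longest survivor therefore has risk $O((M/T)\log(M/\delta))$, which is a logarithmic factor above the guarantees of other conversions.

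The first step of that argument is loose. We prove that some model survives about $(T/M)\log M$ steps, however the learner adapts to the data, and the two logarithms cancel. **The unmodified longest survivor has expected risk at most $(1+o(1))M/T$.**

For a general reservoir, we show that the minimax risk at confidence $1-\delta$ is

$$
1-\Big(1-\frac MT\Big)^{\lambda},\qquad \lambda\approx 1+\frac{\log(1/\delta)}{K\log\frac{M}{K+\log(1/\delta)}},
$$

up to a factor tending to one when $K+\log(1/\delta)=o(M)$. Top-$K$ selection attains this value, and so does exponential sampling when the value is small. Proportional sampling does not. We also give an any-time guarantee that needs neither separable data nor a prior bound on the number of updates.

## 2 Review of related work

**Longest survivors.** Selection by survival goes back to Kearns, Li, Pitt and Valiant [2], Angluin [3], and Gallant's pocket algorithm [4]. The best general bound we know for it is $O((M/T)\log(M/\delta))$. Zhivotovskiy [5] and Hanneke and Kontorovich [6] use the longest survivor as a baseline on which their conversions improve. The bound remains in use, for example in [7, Lemma 3].

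**Online-to-batch conversion.** The rate $O((M+\log(1/\delta))/T)$ is known for other procedures. Littlestone [8] obtains it by storing the models and validating them on held-out data. Stable compression obtains it by cycling through a stored sample [6]. Schuurmans and Greiner [9] reduce expected sample sizes through sequential testing. A random iterate, or a vote of all iterates, has expected risk $O(M/T)$ [10, 11]. Dekel [12] averages the models whose survival exceeds a cutoff, without fixing their number. Bhaskara et al. [13] study data-dependent selection that is never worse than uniform selection, given one unbiased estimate per candidate. Our results concern one pass, a fixed number of stored models, and no further evaluation of a model once it is replaced.

**Weighted Reservoir Sampling (WRS).** The algorithm of Efraimidis and Spirakis [14] gives an item of weight $b_i$ the key $U_i^{1/b_i}$, with $U_i$ uniform on $(0,1)$, and keeps the $K$ largest keys. For a model with survival $s_i$, WAT uses *standard weights* $b_i=s_i$ or *exponential weights* $b_i=e^{s_i}$. The excess-risk bound of [1, Theorem 4] assumes that the reservoir has no more loss per step than the learner. It also contains a term of order $\log(T/\delta)/(Ks_T)$, where $s_T$ is the least survival in the reservoir. For fixed $K$, this term does not vanish when survivals are $O(\log T)$, as they are under persistent noise.

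**Long runs.** The longest run in i.i.d. coin tosses is described by the Erdős–Rényi law and its refinements [15, 16]. For independent exponential lifetimes, unequal rates make the maximum stochastically larger than equal rates with the same sum [17]. Theorem 1 is in this spirit. In our setting each rate may depend on the whole past, and only the realized number of updates is constrained.

## 3 The method: survival-weighted top-$K$

Let $z_1,z_2,\dots$ be i.i.d. from $\mathcal D$. A *passive-aggressive learner* has an update test $u(\mathbf w,z)\in\{0,1\}$ that equals 1 whenever $\mathbf w$ misclassifies $z$. It keeps its model while the test returns 0. When the test returns 1, it chooses a new model as an arbitrary, possibly randomized, function of the past. The Perceptron tests for a mistake, and the PA classifiers [18] test for positive hinge loss.

Let $\mathbf w^{(1)},\mathbf w^{(2)},\dots$ be the successive models, and put

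$$p_i=P_{z\sim\mathcal D}\big(u(\mathbf w^{(i)},z)=1\big).$$

This bounds the classification risk of $\mathbf w^{(i)}$, with equality for a mistake-driven learner. Let $M_T$ be the number of updates in the first $T$ steps. For $i\le M_T+1$, let $s_i$ be the number of passive steps taken by model $i$ up to time $T$. Thus $\sum_i s_i=T-M_T$.

**Algorithm 1** (survival-weighted top-$K$).

1. Run the learner and count the passive steps of its current model.
2. At an update, insert the outgoing model and its count into the reservoir. If there are now more than $K$ entries, delete one with the smallest count.
3. When a predictor is requested, take the $K$ longest survivors among the reservoir and the current model. Weight them in proportion to their counts.

This is the weighted top-$K$ ablation of [1], with the current model also eligible. Without that provision, a perfect model would never be selected.

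Write $A_K$ for the selected indices, which are all indices if fewer than $K$ exist. Define

$$
\sigma_K=\sum_{i\in A_K}s_i,\qquad \bar p(A)=\frac{\sum_{i\in A}s_ip_i}{\sum_{i\in A}s_i},
$$

with $\bar p(A)=1$ if the denominator is zero.

### 3.1 Variants

A bound on $\bar p(A)$ controls three ways of using the selected models.

- Drawing a model according to the weights at each test point gives risk at most $\bar p(A)$.
- The weighted majority vote has risk at most $2\bar p(A)$, by Markov's inequality.
- If $u$ tests for positive hinge loss and that loss is bounded by $C$, the weighted average of the vectors has hinge risk at most $C\bar p(A)$, by convexity.

For $K=1$, all three are the longest survivor, whose risk is at most $\bar p(A_1)$.

### 3.2 Theoretical analysis

All logarithms are natural, and $\ell=\log(2/\delta)$ for $\delta\in(0,1)$. The results in this section hold for every learner and every $\mathcal D$. Appendix A contains the proofs.

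**Validity analysis.** We first show that a learner cannot spread its updates evenly over an i.i.d. stream.

**Theorem 1.** *Let $M,K,L$ be positive integers and let $r\in(0,1)$ satisfy $M/r+KL\le T+1$. Then*

$$
P(M_T\le M,\ \sigma_K<KL)\le\inf_{0<\beta<1}\beta^{1-K}\exp\big(-(1-\beta)M(1-r)^L\big).
$$

*For $K=1$, the right side is $\exp(-M(1-r)^L)$.*

The last expression is the Poisson approximation to the probability that none of $M$ independent models of risk $r$ survives $L$ steps. Here it is a rigorous upper bound for every adaptive learner. Using it in place of the pigeonhole principle gives the following.

**Theorem 2.** *Let $M>\ell$ and $\Lambda_0=\log(M/\ell)$. Suppose that*

$$L=\Big\lfloor\frac{\Lambda_0(T+1-M)}{M+\Lambda_0}\Big\rfloor\ge1.$$

*With probability at least $1-\delta$, either $M_T>M$, or the longest survivor lasts at least $L$ steps and*

$$\bar p(A_1)\le\frac{\log(2(M+1)/\delta)}{L}.$$

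For $M=10^4$, $T=10^7$ and $\delta=0.05$, this bound is below $1.64\,M/T$. The classical argument gives about $12.2\,M/T$.

The classical stopping procedure improves in the same way.

**Corollary 1.** *Suppose the learner makes at most $M>\ell$ updates. Stop at the first model that survives $L=\lceil\varepsilon^{-1}\log(2(M+1)/\delta)\rceil$ steps. With probability at least $1-\delta$, this model has risk at most $\varepsilon$ and is found within $\lceil M+L+ML/\Lambda_0\rceil$ examples. For fixed $\delta$ and $M\to\infty$, this number is $(1+o(1))M/\varepsilon+M$.*

**Learning bounds.** For integers $1\le K\le M<T$, define

$$
\Lambda=\max\Big\{1,\log\frac{M}{2(K+\ell)}\Big\},\qquad
\lambda=1+\frac{\ell}{K\Lambda},\qquad
\Psi=1-\Big(1-\frac MT\Big)^{\lambda},\qquad
\omega=\frac{1+\log\Lambda}{\Lambda}.
$$

Here $\Psi$ lies between $\frac12\min\{1,\lambda M/T\}$ and $\min\{1,\lambda M/T\}$. We always have $\omega\le1$, and $\omega\to0$ when $K+\ell=o(M)$.

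**Theorem 3.** *With probability at least $1-\delta$, either $M_T>M$ or*

$$\bar p(A_K)\le(1+70\omega)\Psi.$$

**Corollary 2.** *If the learner makes at most $M\ge3$ updates, then, uniformly in $T$,*

$$\mathbb E\,\bar p(A_1)\le\Big(1+O\Big(\frac{\log\log M}{\log M}\Big)\Big)\frac MT.$$

For example, the Perceptron makes at most $\gamma^{-2}$ mistakes on data in the unit ball that are separable with margin $\gamma$ [19]. Its one-pass pocket version, which stores two vectors, therefore has expected risk at most $(1+o(1))/(\gamma^2T)$ as $\gamma\to0$.

On a noisy stream there may be no useful prior bound on $M_T$. The next result compares the reservoir with the observed update rate at all times simultaneously.

**Theorem 4.** *For every $K\ge1$ and $\eta,\delta\in(0,1)$ there is an $n_0$, independent of the learner and of $\mathcal D$, such that with probability at least $1-\delta$,*

$$\bar p(A_K)\le(1+\eta)\frac{M_T}{T}\qquad\text{for every }T\text{ with }M_T\ge n_0.$$

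Thus, when the loss is the update indicator, the top-$K$ reservoir is asymptotically no worse than the learner. No assumption comparing the two is needed, and there is no additive error term.

## 4 Lower bounds and comparisons

### 4.1 Optimality of top-$K$

A *survival rule with $K$ slots* is a possibly randomized map from $(s_1,\dots,s_{M_T+1})$ to a nonempty set of at most $K$ of these indices. It may depend on $M,T,K,\delta$ and the learner, and it need not be implementable online.

**Theorem 5.** *For each $M$ there are a mistake-driven linear learner and a family of separable distributions, on which it makes at most $M$ updates, with the following property. Let $K\le M<T$ and $\delta\le1/2$. For every survival rule with $K$ slots, there is a distribution in the family under which, with probability greater than $\delta$, all selected models misclassify a common set of probability at least*

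$$\frac{\Psi}{1+90\omega}.$$

Since the error set is common, the bound applies to every vote or convex combination of the selected models.

Define the *minimax risk* as the infimum, over survival rules with $K$ slots, of the worst-case $(1-\delta)$-quantile of $\bar p(A)$. The worst case is over learners and distributions giving at most $M$ updates. **By Theorems 3 and 5, the minimax risk equals $\Psi$ up to a factor $1+O(\omega)$.** Algorithm 1 attains it without knowing $M$, $T$ or $\delta$.

**Corollary 3.**

*(a) Fix $K$ and $a>0$, and let $\delta=M^{-a}$. As $M\to\infty$ and $M/T\to0$, the minimax risk is $(1+a/K+o(1))M/T$.*

*(b) For $\delta\le1/2$ and $\ell\le M$, the minimax risk is within absolute constant factors of*

$$\min\Big\{1,\ \frac MT\Big(1+\frac{\ell}{K\log(eM/\ell)}\Big)\Big\}.$$

So a reservoir of size of order $\lceil\ell/\log(eM/\ell)\rceil$ is necessary and sufficient for risk $O(M/T)$ at every horizon. A single slot suffices when $\delta$ is polynomially small in $M$.

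### 4.2 Ablations

**Sampling weights.** Let $A_{\rm exp}$ and $A_{\rm std}$ be the sets of at most $K$ models chosen by WRS with exponential and standard weights. The current model is again eligible.

**Theorem 6.** *Let $K\le M<T$.*

*(a) Suppose $\Phi=(1+70\omega)\Psi<1/3$. For every learner and distribution, with probability at least $1-2\delta$, either $M_T>M$ or $\bar p(A_{\rm exp})\le\Phi/(1-3\Phi)$.*

*(b) For the learner of Theorem 5 and every $\varepsilon\in[M/T,1/2]$, there is a distribution in its family under which all models in $A_{\rm std}$ misclassify a common set of probability $\varepsilon$, with probability at least*

$$\Big(\frac{M}{25\,\varepsilon T}\Big)^K.$$

Take $K$ fixed, $\delta=1/M$ and $T$ sufficiently large. Top-$K$ and exponential sampling then guarantee $(1+1/K+o(1))M/T$. Standard sampling cannot guarantee less than order $M^{1/K}\cdot M/T$. In (a), the exponential weights are used only for sampling, and the averaging weights remain $s_i$.

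**Averaging weights.** Theorem 3 fails for a simple average. In the example proving Theorem 6(b), take $\varepsilon=1/2$ and $3\le K\le M$. The reservoir contains at most one perfect model, and the other members outvote it. The simple average then has risk $1/2$ for every $T$.

## 5 Conclusion, limitations, and future work

Survival times alone suffice for online-to-batch conversion at rate $M/T$, with leading constant one and a single saved model. Additional slots buy confidence, at the rate given by Theorems 3 and 5.

These guarantees concern i.i.d. streams and measure risk against the update rate. They transfer to hinge risk only through the loss bound $C$, and they do not give rates for excess risk under noise. The lower bounds use a purpose-built learner. They therefore do not conflict with the experiments of [1], where standard weights performed well for particular learners on noisy benchmarks.

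The constants 70 and 90 are not optimized, and $\omega$ decays slowly, so Theorem 2 is the better bound for numerical use. We have not determined the exact second-order term, or whether the Perceptron itself can realize the lower bound.

## References

[1] S. Wu, F. Lu, E. Raff, J. Holt. Stabilizing linear passive-aggressive online learning with weighted reservoir sampling. NeurIPS, 2024.

[2] M. Kearns, M. Li, L. Pitt, L. Valiant. Recent results on Boolean concept learning. Fourth International Workshop on Machine Learning, 1987.

[3] D. Angluin. Queries and concept learning. *Machine Learning* 2, 1988.

[4] S. Gallant. Perceptron-based learning algorithms. *IEEE Trans. Neural Networks* 1, 1990.

[5] N. Zhivotovskiy. Optimal learning via local entropies and sample compression. COLT, 2017.

[6] S. Hanneke, A. Kontorovich. Stable sample compression schemes: new applications and an optimal SVM margin bound. ALT, 2021.

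[7] H. Shao, A. Blum, O. Montasser. Strategic classification under unknown personalized manipulation. arXiv:2305.16501, 2023.

[8] N. Littlestone. From on-line to batch learning. COLT, 1989.

[9] D. Schuurmans, R. Greiner. Sequential PAC learning. COLT, 1995.

[10] D. Helmbold, M. Warmuth. On weak learning. *J. Comput. Syst. Sci.* 50, 1995.

[11] Y. Freund, R. Schapire. Large margin classification using the perceptron algorithm. *Machine Learning* 37, 1999.

[12] O. Dekel. From online to batch learning with cutoff-averaging. NIPS, 2008.

[13] A. Bhaskara, A. Cutkosky, R. Kumar, M. Purohit. Adaptive weighted averaging. arXiv:2606.12763, 2026.

[14] P. Efraimidis, P. Spirakis. Weighted random sampling with a reservoir. *Inform. Process. Lett.* 97, 2006.

[15] P. Erdős, A. Rényi. On a new law of large numbers. *J. Analyse Math.* 23, 1970.

[16] L. Gordon, M. Schilling, M. Waterman. An extreme value theory for long head runs. *Probab. Theory Related Fields* 72, 1986.

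[17] G. Pledger, F. Proschan. Comparisons of order statistics and of spacings from heterogeneous distributions. In *Optimizing Methods in Statistics*, 1971.

[18] K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, Y. Singer. Online passive-aggressive algorithms. *JMLR* 7, 2006.

[19] A. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.

## A Proofs

Let $S_i$ be the number of passive steps of model $i$ on the infinite stream. Then $s_i=S_i$ for $i\le M_T$, and $s_{M_T+1}\le S_{M_T+1}$. If a model is never replaced, set $p_j=0$ and $S_j=\infty$ for all later indices.

Let $\mathcal F_{i-1}$ be the information available once model $i$ has been created. Update times are stopping times and the examples are i.i.d., so

$$P(S_i\ge s\mid\mathcal F_{i-1})=(1-p_i)^s,\qquad s=0,1,\dots$$

Put $\rho(p)=-\log(1-p)$, which is convex and satisfies $p\le\rho(p)\le p/(1-p)$. With the convention $0\cdot\infty=0$,

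$$P\big(\rho(p_i)S_i>y\mid\mathcal F_{i-1}\big)\le e^{-y},\qquad y\ge0.\tag{1}$$

We also write $f(r,\alpha)=1-(1-r)^\alpha$. For $c\ge1$, concavity gives

$$f(r,c\alpha)\le cf(r,\alpha),\qquad\text{and}\qquad f(cr,\alpha)\le cf(r,\alpha)\ \text{ if }\alpha\ge1,\ cr\le1.\tag{2}$$

### A.1 Validity analysis

The main step is an exponential moment bound that is uniform in the risk of the model.

**Lemma 1.** *Let $L\ge1$ be an integer and $r,\beta\in(0,1)$. There is a $\theta>0$ such that, for every $q\in[0,1]$, a variable $S$ with $P(S\ge s)=q^s$ satisfies*

$$
\mathbb E\,F(S)\le\varphi:=\exp\Big(\theta\frac{1-r}{r}-(1-\beta)(1-r)^L\Big),
$$

*where $F(s)=e^{\theta s}$ for $s<L$ and $F(s)=\beta$ for $s\ge L$.*

*Proof.* Let $g(y)=\sum_{s=1}^Ly^{s/L}$ and $y_0=(1-r)^L$. The function $g$ is concave on $[0,\infty)$, and $g'(y_0)\ge1$. We may therefore define $\theta>0$ by

$$1-e^{-\theta}=\frac{1-\beta}{g'(y_0)}.$$

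Put $y=(qe^\theta)^L$, so that $y\ge q^L$. Then

$$
\begin{aligned}
\mathbb E\,F(S)&=\sum_{s=0}^{L-1}(1-q)(qe^\theta)^s+\beta q^L\\
&=1-y+(1-e^{-\theta})g(y)+\beta q^L\\
&\le1-(1-\beta)y+(1-e^{-\theta})g(y).
\end{aligned}
$$

The last expression is concave in $y$ and has derivative zero at $y_0$, so it is maximized there. Since $g(y_0)\le(1-r)/r$ and $1-e^{-\theta}\le\theta$, its maximum is at most $1+\log\varphi\le\varphi$. ∎

**Lemma 2.** *Let $n,K,L$ be positive integers and $r,\beta\in(0,1)$. The probability that some $m\le n$ satisfies both*

$$
\sum_{i\le m:\ S_i<L}S_i\ge n\frac{1-r}{r}\qquad\text{and}\qquad\#\{i\le m:S_i\ge L\}<K
$$

*is at most $\beta^{1-K}\exp(-(1-\beta)n(1-r)^L)$.*

*Proof.* By Lemma 1, $W_m=\varphi^{-m}\prod_{i\le m}F(S_i)$ is a nonnegative supermartingale with $W_0=1$. Taking $q=0$ in that lemma shows that $\varphi\ge1$. An index $m$ as in the statement therefore has

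$$W_m\ge\varphi^{-n}e^{\theta n(1-r)/r}\beta^{K-1}=\beta^{K-1}\exp\big((1-\beta)n(1-r)^L\big).$$

Apply Ville's inequality, $P(\sup_mW_m\ge c)\le1/c$. ∎

**Proof of Theorem 1.** Suppose $M_T\le M$ and $\sigma_K<KL$. Then fewer than $K$ models have $s_i\ge L$. These models and the current one form a set of at most $K$ models, whose total survival is at most $\sigma_K\le KL-1$.

Every other model has been replaced and has $S_i<L$. Their total survival is at least

$$T-M-KL+1\ge M\frac{1-r}{r}.$$

This is the event of Lemma 2 with $n=M$ and $m=M_T$. ∎

**Proof of Theorem 2 and Corollary 1.** Let $L\ge1$ be any integer with

$$LM\le\Lambda_0(T+1-M-L).\tag{3}$$

Then $r=M/(T+1-L)$ lies in $(0,1)$, and $L\rho(r)\le Lr/(1-r)\le\Lambda_0$. Hence $M(1-r)^L\ge\ell$. Theorem 1 gives

$$P(M_T\le M,\ \sigma_1<L)\le e^{-\ell}=\delta/2.$$

By (1) and a union bound, with probability at least $1-\delta/2$, every $i\le M+1$ has $p_iS_i\le\log(2(M+1)/\delta)$. On this event, each of these models that survives $L$ steps has $p_i\le\log(2(M+1)/\delta)/L$.

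The value of $L$ in Theorem 2 satisfies (3). So does the value in Corollary 1, with $T=\lceil M+L+ML/\Lambda_0\rceil$. ∎

### A.2 Learning bounds

**Lemma 3.** *Let $Y_1,\dots,Y_N$ be an adapted real sequence with $P(Y_i>y\mid\text{past})\le e^{-y}$ for $y\ge0$. Let $a\ge0$ and $t\in(0,1)$. With probability at least $1-e^{-\ell}$, every set $A$ of at most $K$ indices satisfies*

$$\sum_{i\in A}Y_i\le Ka+\frac{Ne^{-a}}{1-t}+\frac\ell t.$$

*Proof.* The left side is at most $Ka+\sum_{i\le N}(Y_i-a)_+$. Integrating the tail bound gives

$$\mathbb E\big[e^{t(Y_i-a)_+}\mid\text{past}\big]\le1+\frac{te^{-a}}{1-t}\le\exp\Big(\frac{te^{-a}}{1-t}\Big).$$

Iterate this bound and apply Markov's inequality. ∎

**Proof of Theorem 3.** Write $\kappa=K+\ell$ and $\Phi=(1+70\omega)\Psi$. We may assume $\Phi<1$. Note that $Me^{-\Lambda}\le2\kappa$, $1/\Lambda\le\omega\le1$ and $M/T\le\Psi$.

*Step 1: the numerator.* By (1), Lemma 3 applies to $Y_i=\rho(p_i)S_i$. Take

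$$N=M+1,\qquad t=\frac{\Lambda}{\Lambda+1},\qquad a=\Lambda+\log(\Lambda(\Lambda+1)).$$

With probability at least $1-\delta/2$, every $A\subseteq[M+1]$ with $|A|\le K$ satisfies

$$
\sum_{i\in A}\rho(p_i)S_i\le K\Lambda+\ell+K\log(2\Lambda^2)+\frac{5\kappa}{\Lambda}\le H:=(1+6\omega)K\Lambda\lambda.\tag{4}
$$

The second inequality uses $K\Lambda\lambda=K\Lambda+\ell\ge\max\{K\Lambda,\kappa\}$.

*Step 2: the denominator.* We find a deterministic $D>0$ such that

$$P(M_T\le M,\ \sigma_K<D)\le\delta/2\qquad\text{and}\qquad1-e^{-H/D}\le\Phi.\tag{5}$$

Suppose first that $\Lambda=1$, so $\omega=1$. Since $\Phi<1$, we have $M<T/2$. Whenever $M_T\le M$,

$$\sigma_K\ge\frac{K(T-M)}{M+1}\ge D:=\frac{KT}{4M}.$$

Then $H/D=28\lambda M/T$, and $1-e^{-H/D}\le28(1-e^{-\lambda M/T})\le28\Psi\le\Phi$.

Now suppose $\Lambda>1$, so $M=2\kappa e^\Lambda$. Put $r=(M+K\Lambda)/T$. Since $K\Lambda/M\le\Lambda e^{-\Lambda}/2\le1/\Lambda$, we have $r\le(1+\omega)M/T$.

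If $r\ge\Lambda/(\Lambda+1)$, then $1\le(1+\omega)^2M/T\le\Phi$, contrary to assumption. Hence $r<1$ and $\rho(r)<\log(1+\Lambda)<\Lambda$. Set

$$L=\lfloor\Lambda/\rho(r)\rfloor\ge1,\qquad D=KL.$$

We have $M/r+KL\le(M+K\Lambda)/r=T$ and $M(1-r)^L\ge2\kappa$. Theorem 1 with $\beta=1/2$ bounds the probability in (5) by $2^{K-1}e^{-\kappa}\le\delta/2$.

Also $\log(1+\Lambda)/\Lambda\le\min\{\log2,\omega\}$, which gives

$$L\rho(r)\ge\Lambda-\log(1+\Lambda)\ge\frac{\Lambda}{1+4\omega}.$$

Thus $H/D\le(1+6\omega)(1+4\omega)\lambda\rho(r)$. By (2),

$$1-e^{-H/D}\le(1+6\omega)(1+4\omega)(1+\omega)\Psi\le\Phi.$$

This proves (5).

*Step 3: conclusion.* Suppose that $M_T\le M$, that (4) holds, and that $\sigma_K\ge D$. Jensen's inequality and $s_i\le S_i$ give $\rho(\bar p(A_K))\le H/D$. By (5), $\bar p(A_K)\le\Phi$. ∎

**Proof of Corollary 2.** The claim is trivial if $M\ge T$. Otherwise, Theorem 3 with $K=1$ bounds the $(1-\delta)$-quantile of $(T/M)\bar p(A_1)$ by $(1+70\omega)(1+\ell/\Lambda)$. We integrate over $\delta\in(0,1)$.

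For $\delta\ge1/M$, we have $\Lambda\ge\log M-\log(2+2\log(2M))$. Since $\int_0^1\ell\,d\delta=1+\log2$, this range contributes at most $1+O(\log\log M/\log M)$. For $\delta<1/M$, the integrand is at most $71(1+\ell)$, and the contribution is $O((\log M)/M)$. ∎

**Proof of Theorem 4.** A union bound over $T$ would be too costly, because $M_T$ may grow arbitrarily slowly. We instead let observed survival times set the scale.

Put $a_i=c+\log(i+2)+2\log\log(i+2)$, with $c=c(\delta)\ge0$ large enough that $\sum_ie^{-a_i}\le\delta/2$. By (1), with probability at least $1-\delta/2$,

$$\rho(p_i)S_i\le a_i\quad\text{for all }i.\tag{6}$$

Let $\Lambda_n=\log n-2\log\log n$. For integers $n\ge n_0$, $1\le j\le n$ and $n\le k\le n^2$, and when $S_j<\infty$, define

$$L=\lfloor k(S_j+1)/n\rfloor,\qquad r=1-e^{-\Lambda_n/L}.$$

These are $\mathcal F_j$-measurable. Conditionally on $\mathcal F_j$, apply Lemma 2 to $S_{j+1},S_{j+2},\dots$ with these parameters and $\beta=1/2$. Its event has probability at most $2^Ke^{-(\log n)^2/2}$.

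There are at most $n^3$ pairs $(j,k)$ for each $n$. For sufficiently large $n_0\ge K$, the total probability of these events is therefore at most $\delta/2$. Assume that none occurs and that (6) holds.

Fix $T$ with $M_T=n\ge n_0$. Let $S^*$ be the $K$-th largest of $S_1,\dots,S_n$, and let $\bar s=\sigma_K/K\ge S^*$. Let $j\le n$ be the first index with

$$\frac{S^*+1}{n}\le S_j+1\le S^*+1.$$

Choose $k=\lceil n(S^*+1)/(S_j+1)\rceil\in[n,n^2]$. The corresponding $L$ satisfies

$$S^*+1\le L\le(1+1/n)(S^*+1).$$

Split the $n+1$ models into three groups.

- The current model and those with $S_i>S^*$ number at most $K$. Their total observed survival is at most $K\bar s$.
- Each remaining model with $i<j$ has $S_i\le S^*/n$, by the choice of $j$. Together with model $j$, they contribute at most $2\bar s$.
- Each remaining model with $j<i\le n$ has $S_i<L$, and fewer than $K$ indices in $(j,n]$ have $S_i\ge L$. Since the event of Lemma 2 does not occur, they contribute less than $n(1-r)/r$.

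Adding the $n$ update steps gives $T\le(K+2)\bar s+n/r$. Define

$$x=1-\exp\Big(-\frac{\Lambda_n}{(1+1/n)(\bar s+1)}\Big).$$

Then $x\le r$ and $x\bar s\le\log n$, so

$$x\le\frac{n+(K+2)\log n}{T}.\tag{7}$$

It remains to show that $\bar p(A_K)\le(1+o(1))x$ as $n\to\infty$, uniformly in $\bar s$. If $\bar s\le\sqrt{\log n}$, then $x=1-o(1)$ and this is immediate. Otherwise, (6) and Jensen's inequality give $\bar p(A_K)\le1-e^{-a_{n+1}/\bar s}$. Since $a_{n+1}/\Lambda_n\to1$ and $(\bar s+1)/\bar s\le1+(\log n)^{-1/2}$, the claim follows from (2).

All error terms depend only on $n$, $K$ and $\delta$. Combining with (7) and enlarging $n_0$ completes the proof. ∎

### A.3 Lower bounds and ablations

**The construction.** Work in $\mathbb R^{M+1}$, with every label equal to $+1$. The learner starts at the basis vector $\mathbf e_1$ and moves from $\mathbf e_i$ to $\mathbf e_{i+1}$ on a mistake.

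For $B\subseteq[M]$, let $\mathbf x^B$ have entries $-1$ on $B$ and $+1$ elsewhere. For $r\le\varepsilon$, let $\mathcal D_{B,r,\varepsilon}$ put mass $r$ on $\mathbf x^{[M]}$, mass $\varepsilon-r$ on $\mathbf x^B$, and mass $1-\varepsilon$ on $\mathbf x^\emptyset$.

The models indexed by $B$ share an error set of probability $\varepsilon$. The other models in $[M]$ share an error set of probability $r$. Model $M+1$ is perfect, so there are at most $M$ updates. All margins are $\pm1$, so the mistake test and the hinge test coincide.

**Proof of Theorem 5.** Write $\kappa=K+\ell$, and set

$$
\eta=\frac1{\Lambda+1},\qquad r=(1-\eta)^3\frac MT,\qquad\nu=\frac{(1-\omega/5)(\lambda-1)-8\omega}{1+3\omega}.
$$

We will use

$$
\frac MT\le(1+\omega)^3r,\qquad\lambda\le(1+10\omega)(1+\max\{\nu,0\}),\qquad(1+\omega)^3(1+10\omega)\le1+90\omega.\tag{8}
$$

The middle inequality follows from $\lambda-1=(8\omega+(1+3\omega)\nu)/(1-\omega/5)\le10\omega+(1+4\omega)\max\{\nu,0\}$.

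*Case 1: $\nu\le0$.* Use $\mathcal D_{\emptyset,r,r}$. The perfect model has been created by time $T$ with probability $P(\mathrm{Bin}(T,r)\ge M)$. If $\Lambda=1$, Markov's inequality bounds this by $1/8$. If $\Lambda>1$, then $M\ge2e^\Lambda$, and Chebyshev's inequality bounds it by

$$\frac{(1-\eta)^3M}{\eta^2M^2}\le\frac{\Lambda^2}{M}<\frac12.$$

So with probability greater than $1/2\ge\delta$, all available models share an error set of probability $r$. By (8), $\Psi\le\lambda M/T\le(1+90\omega)r$.

*Case 2: $\nu>0$.* Put $\varepsilon=f(r,1+\nu)$. By (2) and (8), $\Psi\le(1+90\omega)\varepsilon$.

Include each $i\in[M]$ in $B$ independently with probability $\eta$, and draw the stream from $\mathcal D_{B,r,\varepsilon}$. Let $A$ be the set selected by the rule. It suffices to prove $P(A\subseteq B)>\delta$, since some fixed $B$ then satisfies the same inequality.

The pairs $(\mathbf 1\{i\in B\},S_i)$, $i\le M$, are i.i.d. Define

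$$
h=\Lambda+\log\Lambda+3,\qquad L=\lceil h/\rho(r)\rceil,\qquad G=\Big\{\max_{i\le M}S_i<L,\ \sum_{i\le M}(S_i+1)>T\Big\}.
$$

On $G$, the $M$-th update occurs after time $T$, so $A\subseteq[M]$.

Condition on $S_1,\dots,S_M$ and on the randomness of the rule. This fixes $A$, and the events $\{i\in B\}$ remain independent. At $S_i=s<L$, the likelihood ratio in favor of $i\in B$ is

$$\frac\varepsilon r(1-r)^{\nu s}\ge e^{-\nu h}.$$

On $G$, each posterior probability is therefore at least $\eta e^{-\nu h}$. Hence

$$P(A\subseteq B)\ge P(G)\,\eta^Ke^{-K\nu h}.\tag{9}$$

We next bound $P(G)$. Let $\pi=P(S_1<L)\ge1-e^{-h}$. Since $Me^{-\Lambda}\le2\kappa$,

$$\pi^M\ge\exp(-2Me^{-h})\ge\exp\Big(-\frac{\kappa}{5\Lambda}\Big).\tag{10}$$

Also $(1+rL)(1-r)^L\le(1+h)e^{-h}\le5e^{-3}e^{-\Lambda}\le\eta$. Keeping only the contribution of $1\notin B$ gives

$$
\mathbb E\big[(S_1+1)\mathbf 1\{S_1<L\}\big]\ge(1-\eta)\frac{1-(1+rL)(1-r)^L}{r}\ge\frac{(1-\eta)^2}{r}.
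$$

Moreover, $\mathbb E(S_1+1)^2\le2/r^2$. Conditionally on $\max_{i\le M}S_i<L$, the sum $V=\sum_{i\le M}(S_i+1)$ therefore satisfies

$$\mathbb EV\ge\frac{M(1-\eta)^2}{r\pi}\ge\frac{T}{1-\eta},\qquad\mathbb EV^2\le\frac{2M^2}{r^2\pi}.$$

Under the same conditioning, the Paley–Zygmund inequality gives

$$P(V>T)\ge\eta^2\frac{(\mathbb EV)^2}{\mathbb EV^2}\ge\frac{\eta^2}{32}.$$

Combining this with (9) and (10),

$$
\log\frac{2}{P(A\subseteq B)}\le\Big[(K+2)\log(1+\Lambda)+\log64+\frac{K}{5\Lambda}\Big]+\frac{\ell}{5\Lambda}+K\nu h.
$$

The bracket is less than $8K(1+\log\Lambda)=8K\Lambda\omega$. The next term is at most $\omega\ell/5$. Since $h\le(1+3\omega)\Lambda$, the last term is at most $(1-\omega/5)\ell-8K\Lambda\omega$. The total is less than $\ell$, so $P(A\subseteq B)>\delta$. ∎

**Proof of Corollary 3.** In (a), $\Lambda\sim\log M$ and $\ell\sim a\log M$. Hence $\omega\to0$, $\lambda\to1+a/K$ and $\Psi\sim\lambda M/T$.

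For (b), we always have $\Lambda\le\log(eM/\ell)$. If $K\ge\ell$, then $\lambda\le2$. If $K<\ell$, then

$$\Lambda\ge\max\Big\{1,\log\frac{M}{4\ell}\Big\}\ge\frac14\log\frac{eM}{\ell}.$$

In both cases, $\lambda$ is within a factor of 4 of $1+\ell/(K\log(eM/\ell))$. Apply Theorems 3 and 5. ∎

**Proof of Theorem 6.** Let $E_i=-\log U_i$. These are standard exponential variables, independent of each other and of the stream. WRS keeps the $K$ smallest values of $E_i/b_i$.

(a) Exponential weights select the $K$ largest values of $s_i+\xi_i$, where $\xi_i=-\log E_i$. Take $H$ and $D$ from (4) and (5).

Since $P(\xi_i>y)\le e^{-y}$, the calculation giving (4) also applies to the $\xi_i$. With probability at least $1-\delta/2$, every $A\subseteq[M+1]$ with $|A|\le K$ has $\sum_{i\in A}\xi_i\le H$.

The set $A_K$ is independent of the $E_i$, and $\mathbb E\prod_{i\in A_K}E_i=1$. By Markov's inequality, $\sum_{i\in A_K}\xi_i\ge-\ell\ge-H$ with probability at least $1-\delta/2$.

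Outside an event of probability at most $2\delta$, the condition $M_T\le M$ therefore implies both (4) and

$$\sum_{i\in A_{\rm exp}}s_i\ge\sigma_K+\sum_{i\in A_K}\xi_i-\sum_{i\in A_{\rm exp}}\xi_i\ge D-2H.$$

By (5), $H/D\le\Phi/(1-\Phi)<1/2$. Thus

$$\bar p(A_{\rm exp})\le\frac{H}{D-2H}\le\frac{\Phi}{1-3\Phi}.$$

(b) Use $\mathcal D_{\emptyset,\varepsilon,\varepsilon}$, and put $t=K/T\le\varepsilon$. Consider the event that $E_{M+1}\ge K$ and at least $K$ indices $i\le M$ have $E_i<tS_i$.

On this event the perfect model is not selected. Either it has not been created, or at least $K$ earlier models have $E_i/s_i<t\le E_{M+1}/s_{M+1}$.

The events $\{E_i<tS_i\}$, $i\le M$, are independent. With $v=(1-\varepsilon)(1-e^{-t})\ge3t/8$, each has probability

$$1-\mathbb Ee^{-tS_i}=\frac{v}{\varepsilon+v}\ge\frac{t}{4\varepsilon}.$$

Choose $K$ disjoint groups of $\lfloor M/K\rfloor\ge M/(2K)$ indices. Each group contains a success with probability at least

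$$1-e^{-M/(8\varepsilon T)}\ge\frac{M}{9\varepsilon T},$$

where we used $M\le\varepsilon T$. The event under consideration thus has probability at least

$$e^{-K}\Big(\frac{M}{9\varepsilon T}\Big)^K\ge\Big(\frac{M}{25\,\varepsilon T}\Big)^K.\qquad∎$$
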